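# A Short Proof of the Approximation Theorem for Histogram Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bienstock showed that the adversarial problem in his histogram model for robust portfolio optimization has a fully polynomial approximation scheme. His theorem assumes fixed numbers of bands and tiers, nonnegative asset weights and nominal returns, and no idiosyncratic errors. We give a short, self-contained proof that uses no linear programming and no structural property of optimal solutions. Under the remaining assumptions, the same argument also handles idiosyncratic errors.

## 1 Introduction

This paper concerns the computation of worst-case returns in the histogram model of Bienstock [B07]. Given a portfolio, an adversary lowers the returns of the assets. The shortfalls are sorted by relative size into $K$ *bands*, and the number of assets in each band must lie in a prescribed range. In addition, there are $H$ possibly overlapping sets of assets, called *tiers*, each with a limit on its total shortfall.

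The adversary's task is a mixed-integer program. Theorem 2.3 of [B07], restated with its hypotheses as Theorem 1.1 below, says that for fixed $K$ and $H$ the largest loss of return can be approximated in fully polynomial time.

#### 1.0.1 This paper

The proof in [B07] treats shortfalls at band endpoints by dynamic programming, and the other shortfalls by enumeration and linear programming. We show that this distinction is unnecessary. For each asset, each band and each rounded amount of loss, we keep only the *least* shortfall in that band that causes at least that much loss. Any solution can be lowered onto these values without violating a constraint. One dynamic program then treats all assets alike, and the same dynamic program finds the unit of rounding.

Section 1.1 states the theorem and Section 1.2 reviews earlier work. Section 2 contains the whole proof. Section 3 extends it to idiosyncratic errors.

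### 1.1 The adversarial problem

There are $n$ assets, with weights $x_j$ and nominal returns $\bar\mu_j$. The model is specified by:

- breakpoints $0=\gamma_0<\gamma_1<\dots<\gamma_K\le 1$;
- integers $0\le n_i\le N_i\le n$, for $1\le i\le K$;
- tiers $T_h\subseteq\{1,\dots,n\}$ and values $\Lambda_h\ge0$, for $1\le h\le H$;
- a budget $\Omega\ge 0$ for idiosyncratic errors.

The adversarial problem is program (18)–(27) of [B07]. After one auxiliary vector is eliminated, it reads

$$
\begin{aligned}
\mathcal A(x)=\min\quad &\textstyle\sum_j x_j\mu_j\\
\text{s.t.}\quad &\textstyle\mu_j=\bar\mu_j-\sum_i\delta_{ij}-\bar\mu_j\omega_j\ \ge 0 &&\forall j,\\
&\gamma_{i-1}\bar\mu_j y_{ij}\le\delta_{ij}\le\gamma_i\bar\mu_j y_{ij},\quad y_{ij}\in\{0,1\} &&\forall i,j,\\
&\textstyle\sum_i y_{ij}\le 1 &&\forall j,\\
&\textstyle n_i\le\sum_j y_{ij}\le N_i &&\forall i,\\
&\textstyle\sum_{j\in T_h}\mu_j\ge\Lambda_h\sum_{j\in T_h}\bar\mu_j &&\forall h,\\
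&\textstyle\sum_j\omega_j\le\Omega,\quad \omega\ge0 .
\end{aligned}
\tag{1}
$$

**Theorem 1.1 ([B07], Theorem 2.3)** *Fix $K$ and $H$, and assume $x\ge0$, $\bar\mu\ge0$ and $\Omega=0$. Given $0<\epsilon<1$, in time polynomial in $n$ and $\epsilon^{-1}$ one can either determine that (1) is infeasible or find a feasible solution with*

$$\bar\mu^Tx-\mu^Tx\ \ge\ (1-\epsilon)\bigl(\bar\mu^Tx-\mathcal A(x)\bigr).$$

Here time counts arithmetic operations and comparisons, and the bound is independent of the magnitudes of the data. For rational data, our algorithm only generates numbers of polynomial encoding length.

### 1.2 Approximation schemes for related problems

Rounding profits and keeping a lightest solution for each rounded profit is the classical approach to the knapsack problem, due to Ibarra and Kim [IK75]; see also Lawler [L79]. Caprara et al. [CKPP00] add a cardinality counter to the dynamic program. Bienstock [B07] handles overlapping tiers by running a separate dynamic program on each class of assets that lie in the same tiers. Our Lemma 2.2 is this device, and we reprove it for completeness. Jain et al. [JSTZ21] study overlapping budgets of this kind for 0/1 variables. For a multi-band model without tiers, Büsing and D'Andreagiovanni [BD12] solve the adversary's problem as a minimum-cost flow.

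A common treatment of continuous variables is to prove that only a few of them lie strictly between their bounds at some optimum, and then to enumerate these exceptions. This is the method of [B07], which contains the only earlier proof of Theorem 1.1 that we know. Bai and Cardonha [BC23] and Grobben, Moura and Yaman [GMY25] use it for related mixed-integer knapsack problems.

We instead discretize each variable by levels of its contribution to the objective. This idea is also not new: it comes from approximation schemes for separable nonlinear problems with a single knapsack-type constraint (see, e.g., [H95], [CERSW05], [NKC08]). Giving the leftover capacity to one variable, as we do in Lemma 2.3, appears for example in [BC23]. Our contribution is the short proof that results from combining these ideas, and its extension to $\Omega>0$.

#### 1.2.1 Critique

The proof in [B07] begins with an extreme-point lemma. It then enumerates a set of at most $H$ exceptional assets, a band for each of them, and the largest objective term among the other assets. For every such guess, and every combination of dynamic programming states, it solves a linear program over the exceptional assets. The two kinds of assets need separate error estimates.

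Below, the extreme-point lemma, the exceptional set and the linear programs all disappear. Lemma 2.3 replaces the guess of the largest term, and the error analysis is the single line (7).

Arguments about endpoints also require some care. The note after Definition A.2 in [B07] assumes that every non-exceptional asset assigned to a band sits at the band's *right* endpoint. The cardinality constraints can prevent this. For example, take $n\ge2$, one tier containing all assets, and

$$x_j=\bar\mu_j=1,\quad K=2,\quad \gamma_1=\tfrac12,\quad\gamma_2=1,\quad n_1=N_1=0,\quad n_2=N_2=n,\quad\Lambda_1=\tfrac12 .$$

The only feasible solution puts every asset at the *left* endpoint of band 2. That algorithm must therefore be amended to admit both endpoints. The issue does not arise in our proof.

## 2 Our work

Throughout this section the hypotheses of Theorem 1.1 hold, and $m=\lceil n/\epsilon\rceil$.

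We first rewrite (1) in terms of the shortfalls $\delta_j=\bar\mu_j-\mu_j$. Let $b_j$ be the band $i$ with $y_{ij}=1$, or "band 0" if there is none. The shortfalls allowed to asset $j$ in band $i$ form an interval $I_j(i)=[l_j(i),u_j(i)]$, namely

$$I_j(0)=\{0\},\qquad I_j(i)=[\gamma_{i-1}\bar\mu_j,\ \gamma_i\bar\mu_j]\quad(1\le i\le K).$$

Let $e(i)$ be the $i$th unit vector of $\mathbb Z^K$, with $e(0)=0$. Write

$$Q=\prod_{i=1}^K[n_i,N_i],\qquad B_h=(1-\Lambda_h)\sum_{j\in T_h}\bar\mu_j,\qquad \delta(T)=\sum_{j\in T}\delta_j .$$

Since $\omega=0$ and $\gamma_K\le1$, the constraint $\mu\ge0$ is automatic. Hence (1) is equivalent to

$$V^*=\max\ \sum_j x_j\delta_j \tag{2}$$

subject to

$$\delta_j\in I_j(b_j)\quad\forall j, \tag{3}$$

$$\sum_j e(b_j)\in Q, \tag{4}$$

$$\delta(T_h)\le B_h\quad\forall h, \tag{5}$$

with $V^*=\bar\mu^Tx-\mathcal A(x)$. Note that *lowering shortfalls within their intervals preserves feasibility.*

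### 2.1 The dynamic program

**Definition 2.1** *An* option *for asset $j$ is a triple $(i,d,p)$ consisting of a band $i$, a shortfall $d\in I_j(i)$ and a* score *$p\in\{0,\dots,m\}$. Given a finite* menu *of options for each asset, a* selection *picks one option $(b_j,\delta_j,p_j)$ from each menu. Its* signature *is $\bigl(\sum_j e(b_j),\sum_j p_j\bigr)$. One selection* dominates *another if it has the same signature and no larger total shortfall in any tier.*

A selection is *feasible* if it satisfies (4) and (5). Thus a selection that dominates a feasible one is feasible. Selections on any subset of the assets have at most $Z=(n+1)^K(nm+1)$ different signatures.

**Lemma 2.2** *Given menus of size at most $R$, in time $O(nRZ+nZ^{2^H})$ one can list at most $Z^{2^H}$ selections such that every selection is dominated by a listed one.*

*Proof.* Put two assets in the same *class* if they belong to the same tiers. There are at most $2^H$ classes.

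Within a class, start from the empty selection and process the assets one at a time. Extend each retained partial selection by each option of the next asset. For each resulting signature, retain one extension of least total shortfall. By induction, every partial selection is matched by a retained one with the same signature and no larger total shortfall, because appending the same option to both preserves this relation. Using back pointers, this takes time $O(RZ)$ per asset.

Now list all ways of combining one finally retained selection from each class. The list has the required property because signatures add over classes and each tier is a union of classes. ■

### 2.2 The scale of the problem

Let $M$ be the largest loss that a single asset can contribute to a feasible solution:

$$M=\max\{x_k\delta_k:\ 1\le k\le n,\ (b,\delta)\text{ satisfies (3)–(5)}\}.$$

All terms of (2) are nonnegative, so $M\le V^*$.

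**Lemma 2.3** *With $n(K+1)$ applications of Lemma 2.2, one can decide whether (3)–(5) is feasible and, if so, find a feasible solution and compute $M$.*

*Proof.* Fix an asset $k$ and a band $i$. Give $k$ the single option $(i,l_k(i),0)$, and give every other asset $j$ the options $(i',l_j(i'),0)$ for all bands $i'$. Apply Lemma 2.2. In each feasible listed selection, with shortfalls $\delta'$, raise $\delta'_k$ as far as feasibility permits, that is, to

$$\min\Bigl\{u_k(i),\ \min_{h:\,k\in T_h}\bigl(B_h-\delta'(T_h\setminus\{k\})\bigr)\Bigr\}. \tag{6}$$

An empty minimum is $+\infty$. Record the resulting feasible solution.

Now let $(b,\delta)$ be any feasible solution with $b_k=i$. Lowering all its shortfalls to their left endpoints gives a feasible selection. Some listed selection, with shortfalls $\delta'$, dominates it and so is feasible. Since $k$ has only one option, $\delta'(T_h\setminus\{k\})\le\delta(T_h\setminus\{k\})$ for all $h$. Therefore (6) is at least $\delta_k$.

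Do this for all pairs $(k,i)$. The problem is feasible exactly when some solution is recorded, and $M$ is then the largest objective term in a recorded solution. ■

### 2.3 The algorithm

**Step 1.** Apply Lemma 2.3. If the problem is infeasible, stop. If $M=0$, then $V^*=0$; output any recorded solution and stop. Otherwise set $t=M/m$.

**Step 2.** For each asset $j$, band $i$ and score $p\in\{0,\dots,m\}$, put the option $(i,d,p)$ in the menu of $j$, where

$$d=\min\{d'\in I_j(i):\ x_jd'\ge pt\}.$$

Omit the option if this set is empty.

**Step 3.** Apply Lemma 2.2 to these menus. Output a feasible listed selection that maximizes $\sum_jx_j\delta_j$.

*Proof of Theorem 1.1.* The algorithm builds and scans $O(n)$ lists, with $R\le(K+1)(m+1)$ and $Z=O(n^{K+2}\epsilon^{-1})$. Its running time is therefore polynomial in $n$ and $\epsilon^{-1}$.

For correctness, we may assume that Step 2 is reached. Let $(b^*,\delta^*)$ be optimal and put $p_j=\lfloor x_j\delta_j^*/t\rfloor$. By the definition of $M$, we have $0\le p_j\le m$. Since $x_j\delta^*_j\ge p_jt$, the menu of $j$ contains an option $(b_j^*,d_j,p_j)$ with $d_j\le\delta_j^*$. These options form a feasible selection.

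Some listed selection, with shortfalls $\delta$, dominates it. That selection is feasible and has total score $\sum_jp_j$. Every option contributes at least $t$ times its score to the objective, so

$$\sum_jx_j\delta_j\ \ge\ t\sum_jp_j\ \ge\ V^*-nt\ \ge\ V^*-\epsilon M\ \ge\ (1-\epsilon)V^*. \tag{7}$$

The output is at least as good. ■

#### 2.3.1 Comments on the algorithm

(i) For $H\ge1$ the running time is $O\bigl(n^2(n^{K+2}\epsilon^{-1})^{2^H}\bigr)$, since $nR=O(Z)$. This is within the bound $O\bigl((n^{K+3}\epsilon^{-1})^{2^H}\bigr)$ stated in [B07] for fixed $K$ and $H$.

(ii) For rational data, (6) shows that $M$ has polynomial encoding length. Each shortfall in Step 2 equals $l_j(i)$ or $pt/x_j$, and the dynamic program only adds and compares such numbers. Hence the bit complexity is polynomial in the input length and $\epsilon^{-1}$.

(iii) The proof uses only three facts about the bands. There are polynomially many of them. Each $I_j(i)$ is a nonempty compact interval in $[0,\infty)$. The $e(i)$ are nonnegative integer vectors of fixed dimension with polynomially bounded entries, so that there are polynomially many signatures.

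## 3 Idiosyncratic errors

Comment (iii) allows us to remove one hypothesis of Theorem 1.1.

**Theorem 3.1** *Fix $K$ and $H$, and assume $x\ge0$ and $\bar\mu\ge0$. Then the conclusion of Theorem 1.1 also holds for $\Omega>0$.*

*Proof.* Divide $\Omega$ into $m=\lceil n/\epsilon\rceil$ equal shares. Form an auxiliary problem of type (2)–(5) whose bands are the pairs $(i,r)$ with $0\le i\le K$ and $0\le r\le m$. Here $r$ is the number of shares given to the asset. Set

$$I_j(i,r)=\Bigl[\,l_j(i),\ \min\{\bar\mu_j,\ u_j(i)+\bar\mu_j r\Omega/m\}\Bigr],\qquad e(i,r)=(e(i),r),$$

and replace $Q$ by $Q\times[0,m]$. By comment (iii), the algorithm of Section 2.3 approximates this problem within a factor $1-\epsilon$ in polynomial time.

Consider an auxiliary solution, with bands $(b_j,r_j)$ and shortfalls $\delta_j$. Put $d_j=\min\{\delta_j,u_j(b_j)\}$ and $\omega_j=(\delta_j-d_j)/\bar\mu_j$, with $\omega_j=0$ if $\bar\mu_j=0$. Then

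$$d_j\in I_j(b_j),\qquad 0\le\omega_j\le r_j\Omega/m,\qquad \delta_j=d_j+\bar\mu_j\omega_j\le\bar\mu_j .$$

Since $\sum_j r_j\le m$, this gives a feasible solution of (1) with the same loss.

Conversely, take a feasible solution of (1), with bands $b_j$, and write $d_j=\sum_i\delta_{ij}$. Put

$$r_j=\lceil(1-\epsilon)m\omega_j/\Omega\rceil,\qquad \delta_j=d_j+(1-\epsilon)\bar\mu_j\omega_j .$$

Then $\sum_jr_j\le(1-\epsilon)m+n\le m$. Moreover,

$$(1-\epsilon)(\bar\mu_j-\mu_j)\le\delta_j\le\bar\mu_j-\mu_j\qquad\text{and}\qquad\delta_j\in I_j(b_j,r_j).$$

So this auxiliary solution is feasible and retains at least a fraction $1-\epsilon$ of the loss.

Thus one problem is feasible exactly when the other is, and we obtain a solution of (1) with at least $(1-\epsilon)^2\ge1-2\epsilon$ times the optimal loss. Running the construction with $\epsilon/2$ in place of $\epsilon$ completes the proof. ■

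## 4 Conclusion

The approximation theorem rests on two properties of the histogram model: shortfalls can be lowered freely within their bands, and a fixed number of tiers splits the assets into a fixed number of classes. As in [B07], the exponent of the running time grows quickly with $K$ and $H$, so the algorithm is of theoretical rather than practical interest.
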